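\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Fluctuations of the number of rejections in multiple testing Normal means under arbitrary correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A law of large numbers tells when the number of rejections of a multiple testing procedure is stable, but not how it is distributed around its mean. We study this distribution for jointly Normal statistics with known variances and an arbitrary correlation matrix. For two-sided tests at a fixed threshold $t$, we determine all possible limit laws of the standardized number of false rejections. Each is the sum of a quadratic form in Normal factors, an integral of conditional rejection probabilities against a L\'evy-type measure, and an independent Normal variable. The central limit theorem holds if and only if the largest eigenvalue $\lambda_1$ of the null correlation matrix is negligible relative to its Frobenius norm. In the same setting we prove two finite-sample approximations. The number of false rejections is within $C_t\lambda_1$ of a Normal law in Wasserstein distance, and this order cannot be improved. It is also within $C_tk^{-1/20}$ standard deviations of its principal factor approximation with $k$ factors plus an independent Normal variable. Both approximations follow from inequalities with absolute constants that allow arbitrary means, arbitrary nonrandom thresholds and one-sided tests.
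\end{abstract}

\section{Introduction}

Suppose that many correlated Normal statistics are each tested for a zero mean. Correlation leaves the expected number of false rejections unchanged, but it can inflate the variance of this number and distort its distribution \cite{Owen,SL}. Chen and Doerge \cite{CD} asked which types of dependence keep a multiple testing procedure (MTP) stable, when conditioning on factors is needed, and whether a universal quantity decides the matter. They proved a strong law of large numbers under a ``principal correlation structure'' (PCS), which requires $m^{-2}\|\R\|_1=O(m^{-\delta})$ for the $m\times m$ correlation matrix $\R$ and some $\delta>0$. Their main tool is a covariance inequality for two rejection indicators that holds for all means, thresholds and correlations.

A law of large numbers treats every deviation of order $o(m)$ as negligible. A prediction interval for the number of false rejections requires its distribution on the scale of its standard deviation, which may be of any order from $\sqrt m$ to $m$. We therefore ask three questions on that scale. Which limit laws can dependence produce? Which quantity decides whether the law is Normal, and controls the error of the Normal approximation? When the law is not Normal, can a number of factors that does not grow with $m$ account for it?

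\subsection{Main contributions}

We answer these questions for two-sided tests at a fixed threshold, with no condition on the correlation matrix $\R_0$ of the null statistics. This matrix may be singular and may change arbitrarily with $m$.

Theorem \ref{thmLimits} describes exactly the set of limit laws of the standardized number of false rejections. As in the L\'evy--Khintchine formula, each law is specified by three objects: here a variance, a positive semidefinite Hilbert--Schmidt operator, and a measure on factor loadings. Theorem \ref{thmCLT} shows that the central limit theorem (CLT) holds if and only if
\[
\lambda_1(\R_0)/\|\R_0\|_2\to0,
\]
where $\lambda_1$ is the largest eigenvalue and $\|\cdot\|_2$ is the Frobenius norm. In particular, the CLT holds either at every fixed threshold or at none.

The same ratio bounds the Wasserstein distance to the Normal law, with no logarithmic loss. This follows from Theorem \ref{thmBE}, an inequality with an absolute constant for the number of components of any Normal vector that exceed any given levels. Like the covariance inequality of \cite{CD}, it needs no restriction on means or correlations. It applies to marginal and conditional MTPs and yields a bound for the false discovery proportion (FDP).

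Theorem \ref{thmFactor} answers the third question. The principal factor approximation (PFA) of \cite{FHG} with $k$ factors, plus an independent Normal variable, reproduces the number of false rejections to within $C_tk^{-1/20}$ standard deviations, uniformly in $m$ and $\R_0$. Both approximations also hold for one-sided tests at any threshold other than $1/2$.

\subsection{Related work}

The closest work is that of Delattre and Roquain \cite{DR}, who proved a functional CLT for the empirical distribution of a nonstationary Normal vector. Their sufficient conditions make the off-diagonal terms of order two and higher in Mehler's expansion negligible, which excludes even a fixed tridiagonal correlation. Kluger and Owen \cite{KO} proved a CLT for the FDP of the Benjamini--Hochberg procedure in a given factor model. Variances are studied in \cite{Owen,SL,MYJ}, and first-order approximations under arbitrary correlation in \cite{FHG,AS}.

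For stationary sequences, central and noncentral limit theorems are classical \cite{BM,DT}, and \cite{BS} treats arrays with a fixed correlation envelope. The root-$m$ rates in \cite{NPY,NNP} require a weakly differentiable function and so do not cover indicators. Slower rates that do cover indicators appear in \cite{NPP,Pham}. Recent Berry--Esseen bounds for excursion sets \cite{CLSX} assume stationarity and decay of correlations. For quadratic forms in Normal variables, the limit laws and the eigenvalue criterion are classical; see \cite{Sev}. The sufficiency half of Theorem \ref{thmCLT}, without a rate, is in the spirit of the fourth moment theorem \cite{NuP}. Necessity requires a new argument, because Hermite components of every even order can stay non-Normal in the limit.

We borrow several techniques. Stein's method is combined with Gaussian integration by parts as in \cite{Chat,NP}. The coupling behind Theorem \ref{thmFactor} follows the martingale embedding method of \cite{EMZ}. The proof of Proposition \ref{propTail} is inspired by stochastic proofs of the Brascamp--Lieb inequality \cite{Lehec}. The weight $e^{-y^2/4}$ used throughout is the one in the Hermite bound of \cite{CD}.

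\subsection{Organization of article}

Section \ref{secModel} sets up the testing problem, and Section \ref{secResults} states the results. Section \ref{secEx} gives examples in which the Normal approximation bound is attained, and Section \ref{secDisc} discusses what remains open. Short proofs follow their statements, and the others are in Appendix \ref{secProofs}.

\section{Multiple testing Normal means}\label{secModel}

We write $\phi$ and $\Phi$ for the standard Normal density and distribution function, $N$ for a standard Normal variable, and $\V$ for variance. The Euclidean norm is $|\cdot|$, and $\|X\|=(\E|X|^2)^{1/2}$. For a matrix, $\|\mathbf A\|_q=(\sum_{i,j}|A_{ij}|^q)^{1/q}$. The Wasserstein distance $\dW(X,X')$ is the supremum of $|\E h(X)-\E h(X')|$ over $1$-Lipschitz $h$. Constants $C$ are absolute, constants $c_t,C_t>0$ depend only on $t$, and all may change from line to line.

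\subsection{Marginal and conditional multiple testing}

After division by their known standard deviations, the test statistics form a vector $\boldsymbol\zeta\sim\mathsf N_m(\boldsymbol\mu,\R)$, where $\R$ is a correlation matrix. Take a nonrandom $t\in(0,1)$. The one-sided marginal MTP rejects $\mu_i=0$ when $\zeta_i>z=\Phi^{-1}(1-t)$, and the two-sided one rejects when $|\zeta_i|>z=\Phi^{-1}(1-t/2)$. Let $R_m(t)$ and $V_m(t)$ be the numbers of rejections and false rejections, and put
\[
\mathrm{FDP}_m(t)=\frac{V_m(t)}{R_m(t)\vee1},\qquad
\bar V_m(t)=\frac{V_m(t)-\E V_m(t)}{\sqrt{\V[V_m(t)]}}.
\]
There are $m_0\ge1$ true null hypotheses, and $\R_0$ is the correlation matrix of their statistics.

The conditional MTPs of \cite{CD} start from a decomposition $\boldsymbol\zeta=\boldsymbol\mu+\boldsymbol\eta+\mathbf v$ with $\boldsymbol\eta$ and $\mathbf v$ independent and Normal. Given $\boldsymbol\eta$, they compare the components of $\mathbf v$ with fixed levels.

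\subsection{Exceedance counts and principal factors}

All these procedures lead to one kind of random variable. Let $(Z_1,\dots,Z_n)$ be centered Normal with unit variances and correlation matrix $\R=(\rho_{ij})$, and let $y\in\mathbb R^n$. We call
\begin{equation}\label{eqS}
S=\sum_{i=1}^n1\{y_i+Z_i>0\}
\end{equation}
an \emph{exceedance count}. Put $\sigma^2=\V[S]$, $w=\phi^{1/2}$ and
\begin{equation}\label{eqNu}
\nu^2=\nu(y)^2=\sum_{i,j}\rho_{ij}\phi(y_i)\phi(y_j)+\sum_{i,j}\rho_{ij}^2w(y_i)w(y_j).
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\R$, followed by zeros, with orthonormal eigenvectors $\boldsymbol\gamma_a$. Then $Z_i=\ip{u_i}{W}$, where $u_i=(\lambda_a^{1/2}\gamma_{ai})_a$ is a unit vector and the \emph{principal factors} $W_1,W_2,\dots$ are independent and standard Normal. Note that $\sum_iu_iu_i^\top=\operatorname{diag}(\lambda_a)$.

One-sided tests give \eqref{eqS} with $y_i=\mu_i-z$. A two-sided test contributes two terms, with vectors $\pm u_i$ and shifts $\pm\mu_i-z$. This doubles the eigenvalues, multiplies $\|\R\|_1$ by four, and leaves the factors unchanged. Under a conditional MTP, the number of rejections given $\boldsymbol\eta$ is a constant plus an exceedance count built from the nondegenerate components of $\mathbf v$.

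\section{Fluctuations for the Normal means problem under dependence}\label{secResults}

We first relate $\nu$ to the variance. We then give the two finite-sample approximations and use them to classify the limit laws.

\subsection{Mehler expansion and the variance of the number of rejections}

If $f_i(Z_i)$ is square integrable with normalized Hermite coefficients $c_{i,q}$, Mehler's expansion gives
\begin{equation}\label{eqMehler}
\cov(f_i(Z_i),f_j(Z_j))=\sum_{q\ge1}\rho_{ij}^q\,c_{i,q}c_{j,q}.
\end{equation}
By Schur's product theorem, each matrix $(\rho_{ij}^q)$ is positive semidefinite with eigenvalues at most $\lambda_1$.

\begin{lemma}\label{lemVar}
Every exceedance count satisfies $\sigma^2\le\nu^2\le\min\{\|\R\|_1,n\lambda_1\}$. If $S=V_m(t)$ and the tests are two-sided, or one-sided with $t\ne1/2$, then $\nu+\|\R_0\|_2\le C_t\sigma$. For two-sided tests, also $m_0t(1-t)\le\sigma^2\le\|\R_0\|_2^2$.
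\end{lemma}

\begin{proof}
The indicators in \eqref{eqS} have $c_{i,1}=\phi(y_i)$ and $\sum_{q\ge1}c_{i,q}^2=\Phi(y_i)\Phi(-y_i)\le\phi(y_i)$. So \eqref{eqMehler} and the Cauchy--Schwarz inequality give $\sigma\le\nu$. The bound on $\nu$ follows from $\phi^2+\phi\le1$.

For one-sided null tests, $c_{i,2}=z\phi(z)/\sqrt2$. The terms $q=1,2$ of $\sigma^2$ are therefore the first sum in \eqref{eqNu} and a positive multiple of the second, which equals $\phi(z)\|\R_0\|_2^2$. For two-sided null tests, $\nu^2=4\phi(z)\|\R_0\|_2^2$ and $\sigma^2=\sum_{i,j}\Gamma(\rho_{ij})$, where the sum is over true nulls and
\begin{equation}\label{eqGamma}
\Gamma(\rho)=\sum_{q\ge1}a_q\rho^{2q},\qquad a_q\ge0,\qquad \sum_q a_q=t(1-t),\qquad a_1=2\kappa^2,\qquad \kappa=z\phi(z).
\end{equation}
The remaining claims follow.
\end{proof}

\subsection{A universal Normal approximation}

\begin{theorem}\label{thmBE}
There is an absolute constant $C$ such that every exceedance count with $\sigma>0$ satisfies
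\begin{equation}\label{eqBE}
\dW(S-\E S,\ \sigma N)\le C\lambda_1\frac{\nu}{\sigma}.
\end{equation}
In particular, for two-sided tests, or one-sided tests with $t\ne1/2$,
\begin{equation}\label{eqBEV}
\dW(\bar V_m(t),N)\le C_t\frac{\lambda_1(\R_0)}{\sqrt{\V[V_m(t)]}}\le C_t\frac{\lambda_1(\R_0)}{\|\R_0\|_2}.
\end{equation}
\end{theorem}

The second statement follows from the first and Lemma \ref{lemVar}. When $\lambda_1(\R_0)$ is bounded, it gives the rate $m_0^{-1/2}$ of independent tests. Since $C$ is absolute, \eqref{eqBE} applies to a conditional MTP at every value of $\boldsymbol\eta$ for which the conditional variance is positive. It also allows small thresholds: for two-sided tests with $t\le1/2$, the formulas in the proof of Lemma \ref{lemVar} give
\[
\dW(\bar V_m(t),N)\le C\lambda_1(\R_0)^{3/2}\{\log(1/t)\}^{1/4}(m_0t)^{-1/2}.
\]

\begin{corollary}
For a marginal MTP with arbitrary $\boldsymbol\mu$, $\R$ and $t$, put $r=\E R_m(t)$, $\vartheta=\E V_m(t)/r$ and $\Delta=\min\{\|\R\|_1,m\lambda_1(\R)\}$. If $D=V_m(t)-\vartheta R_m(t)$ has standard deviation $\sigma_D>0$, then
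\[
\dW\big(r(\mathrm{FDP}_m(t)-\vartheta),\ \sigma_DN\big)\le C\lambda_1(\R)\sqrt\Delta/\sigma_D+C\Delta/r .
\]
\end{corollary}

\begin{proof}
The variable $D$ is a sum of indicators with weights in $[-1,1]$. Changing the signs of some pairs $(y_i,Z_i)$ makes the weights nonnegative, up to an additive constant. If the weights are multiples of $1/L$, then repeating terms makes $LD$ a constant plus an exceedance count, with largest eigenvalue at most $2L\lambda_1(\R)$ and $\nu\le2L\sqrt\Delta$. By Theorem \ref{thmBE} and continuity in the weights, $\sigma_D\le2\sqrt\Delta$ and $\dW(D,\sigma_DN)\le C\lambda_1(\R)\sqrt\Delta/\sigma_D$.

With $F=\mathrm{FDP}_m(t)-\vartheta$ we have $rF-D=F(r-R_m(t))$, and hence $r|F|\le|D|+|r-R_m(t)|$. The Cauchy--Schwarz inequality now gives $\E|rF-D|\le C\Delta/r$.
\end{proof}

\subsection{Principal factors and an independent Normal variable}

The PFA of \cite{FHG} replaces $S$ by $\E[S\mid W_1,\dots,W_k]$. The part it discards can carry almost all of the variance, as it does under independence. The next result shows that this part is nearly Normal and nearly independent of the factors.

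\begin{theorem}\label{thmFactor}
Let $S$ be an exceedance count and $k\ge1$. Put $S_k=\E[S\mid W_1,\dots,W_k]$ and $\tau^2=\sigma^2-\V[S_k]$. On an extension of the probability space there is a standard Normal $N$, independent of $(W_1,\dots,W_k)$, such that
\begin{equation}\label{eqFactor}
\|S-S_k-\tau N\|\le C\nu^{4/5}(\lambda_1\lambda_{k+1})^{1/10}.
\end{equation}
If $S=V_m(t)$ and the tests are two-sided, or one-sided with $t\ne1/2$, then the right side is at most $C_t\,\sigma k^{-1/20}$.
\end{theorem}

The last assertion follows from Lemma \ref{lemVar} and $\lambda_a(\R_0)\le a^{-1/2}\|\R_0\|_2$. No lower bound on the residual variances is needed.

\subsection{Limit laws for the number of false rejections}

In this subsection the tests are two-sided and $t$ is fixed. Let $\mathbb B$ be the closed unit ball of $\ell^2$, and let $N,W_1,W_2,\dots$ be independent standard Normal variables. A null statistic with factor loading $b\in\mathbb B$ has centered conditional rejection probability
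\[
\Psi_b=\mathbb P\Big(\big|\ip bW+\sqrt{1-|b|^2}\,N\big|>z\ \Big|\ W\Big)-t .
\]
We have $\E\Psi_b\Psi_{b'}=\Gamma(\ip b{b'})\le\ip b{b'}^2$. Thus $b\mapsto\Psi_b$ is norm continuous into $L^2$. Call a $\sigma$-finite Borel measure $\Pi$ on $\mathbb B\setminus\{0\}$ \emph{admissible} if $\iint\ip b{b'}^2\Pi(db)\Pi(db')<\infty$. For such a measure, $\int\Psi_b\,\Pi(db)$ exists as an $L^2$ limit along increasing sets of finite measure. For a symmetric Hilbert--Schmidt operator $K$, put $\mathcal Q(K)=\sum_{a,a'}K_{aa'}(W_aW_{a'}-1\{a=a'\})$.

\begin{theorem}\label{thmLimits}
Consider two-sided tests at a fixed $t\in(0,1)$. Let $\mathcal L_t$ be the set of laws with variance one of the variables
\begin{equation}\label{eqLK}
Y=\tau N+\mathcal Q(K)+\int\Psi_b\,\Pi(db),
\end{equation}
where $\tau\ge0$, $K$ is positive semidefinite and Hilbert--Schmidt, and $\Pi$ is admissible. For any sequence of correlation matrices, every subsequence of $\bar V_m(t)$ has a further subsequence that converges in distribution to a member of $\mathcal L_t$. Conversely, each member of $\mathcal L_t$ is the limit law of $\bar V_m(t)$ for some sequence of correlation matrices.
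\end{theorem}

The quadratic form comes from factors that load faintly on very many statistics. The integral comes from loadings that do not vanish in the limit. To obtain a criterion for the CLT, we must exclude the possibility that these two terms add up to a nondegenerate Normal variable. A bound on the lower tail does this.

\begin{proposition}\label{propTail}
For two-sided tests, every correlation matrix, every $t\in(0,1)$ and every $\theta>0$,
\[
\log\E\exp\{-\theta(V_m(t)-\E V_m(t))\}\le C\theta^2\|\R_0\|_2^2 .
\]
\end{proposition}

\begin{theorem}\label{thmCLT}
For two-sided tests at a fixed $t\in(0,1)$ and any sequence of correlation matrices, $\bar V_m(t)$ converges in distribution to $N$ if and only if $\lambda_1(\R_0)/\|\R_0\|_2\to0$.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eqBEV}. Suppose that the CLT holds while the ratio stays bounded away from zero along a subsequence. The proof of Theorem \ref{thmLimits} gives a further subsequence with limit $\tau N+F$, where $F=\mathcal Q(K)+\int\Psi_b\,\Pi(db)$ has positive variance by \eqref{eqF}. As $F$ is independent of $N$, dividing characteristic functions shows that $F$ is Normal.

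Proposition \ref{propTail}, Lemma \ref{lemVar}, the converse part of Theorem \ref{thmLimits} and Fatou's lemma give $\log\E e^{-\theta Y}\le C_t\theta^2\V[Y]$ for every $Y$ of the form \eqref{eqLK}. Given $\eta>0$, write $F=F'+F''$. Here $F'$ collects finitely many spectral terms of $K$ and the restriction of $\Pi$ to a set of finite measure, chosen so that $\V[F'']\le\eta$. Then $F'\ge-A$ for some constant $A$, and $F''$ has the form \eqref{eqLK}. Hence
\[
\theta^2\V[F]/2=\log\E e^{-\theta F}\le A\theta+C_t\eta\theta^2 .
\]
Letting $\theta\to\infty$ and then $\eta\to0$ gives $\V[F]=0$, a contradiction.
\end{proof}

Neither PCS nor the CLT implies the other. Under the global null, equicorrelation $m^{-1/2}$ has PCS, but $\lambda_1/\|\R\|_2\to2^{-1/2}$. With about $\log m$ independent and equally large groups of identical statistics, the CLT holds and PCS fails.

\section{Examples for which the Normal approximation bound is attained}\label{secEx}

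\begin{proposition}
Assume the global null.
\begin{enumerate}
\item[(i)] For two-sided tests on $n$ independent groups of $L$ identical statistics, $\lambda_1(\R)=L$ and $\dW(V_m(t)-\E V_m(t),\sigma N)\ge c_tL$ for all $n,L\ge1$.
\item[(ii)] For one-sided tests with $t=1/2$, there is a sequence of correlation matrices with $\lambda_1\le4$ for which the CLT fails and both sides of \eqref{eqBE} have order $m^{1/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), $V_m(t)\in L\mathbb Z$ and $\sigma\ge L\sqrt{t(1-t)}$. Use the distance to $L\mathbb Z$ as a test function.

For (ii), let $\xi_0,\dots,\xi_{2n}$ be independent standard Normal variables. Take the $m=4n$ statistics
\[
-\xi_i\quad\text{and}\quad\frac{\xi_i+(-1)^in^{-1/2}\xi_0}{\sqrt{1+1/n}},\qquad 1\le i\le2n .
\]
Their unit vectors satisfy $\sum\ip ux^2\le4x_0^2+3\sum_{i\ge1}x_i^2$. So $\lambda_1\le4$ and $\nu\asymp n^{1/2}$. Given $\xi_0$, the variable $V_m(1/2)-2n$ is a difference of two independent Binomial variables with $n$ trials and success probability $\Phi(|\xi_0|/\sqrt n)-1/2$. Therefore $\sigma\asymp n^{1/4}$, and $\bar V_m(1/2)$ converges to $(|\xi_0|/\E|\xi_0|)^{1/2}N$ with $N$ independent of $\xi_0$. This limit is not Normal, so the left side of \eqref{eqBE} has order $\sigma$.
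\end{proof}

Part (i) shows that \eqref{eqBEV} has the best possible order. Part (ii) shows that the factor $\nu/\sigma$ in \eqref{eqBE} and the exclusion of $t=1/2$ in \eqref{eqBEV} are needed.

\section{Discussion}\label{secDisc}

For two-sided tests at a fixed threshold, the ratio $\lambda_1(\R_0)/\|\R_0\|_2$ is a universal quantity of the kind sought in \cite{CD}, at the level of fluctuations. When it is small, a mean and a variance describe the number of false rejections. Otherwise the leading principal factors supply the missing part of the law, and the number of factors needed for a given relative accuracy does not depend on $m$.

The rate in Theorem \ref{thmBE} is sharp in Wasserstein distance, but for the Kolmogorov distance it yields only the square root of \eqref{eqBEV}. We do not claim that the exponent $1/20$ is optimal. Theorems \ref{thmLimits} and \ref{thmCLT} do not cover one-sided tests or thresholds that tend to zero. Data-dependent thresholds, such as that of the Benjamini--Hochberg procedure, also remain to be treated.

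\appendix

\section{Proofs}\label{secProofs}

\subsection{Preliminaries}

Write $\lambda=\lambda_1$. By \eqref{eqMehler} and the sentence after it, for all vectors $x$ and $e$,
\begin{equation}\label{A1}
\Big|\sum_ix_iu_i\Big|^2\le\lambda|x|^2,\qquad
\sum_i\ip{u_i}e^2\le\lambda|e|^2,\qquad
\V\Big[\sum_if_i(Z_i)\Big]\le\lambda\sum_i\V[f_i(Z_i)].
\end{equation}
Put $\beta_i(y)=|\sum_j\rho_{ij}\phi(y_j)|+\sum_j\rho_{ij}^2w(y_j)$. Both $\mathbf A=(\rho_{ij})$ and $\mathbf A=(\rho_{ij}^2)$ satisfy $|\mathbf Ax|^2\le\lambda x^\top\mathbf Ax$. Also $|\sum_j\phi(y_j)u_j|\le\nu(y)$ and $\sum_j\rho_{ij}^2\le\lambda$. Therefore
\begin{equation}\label{A2}
\sum_i\beta_i(y)^2\le2\lambda\nu(y)^2,\qquad \beta_i(y)\le\nu(y)+\lambda .
\end{equation}

Realize $Z_i=\ip{u_i}{B_1}$ for a standard Brownian motion $B$. A subscript $s$ on $\E$, $\V$ or $\cov$ means conditioning on the path up to time $s$. For $0\le s<1$ define
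\[
\ep_s=\sqrt{1-s},\qquad Y_i(s)=\frac{y_i+\ip{u_i}{B_s}}{\ep_s},\qquad
q_i(s)=\frac{\phi(Y_i(s))}{\ep_s},\qquad q_i'(s)=\frac{\phi'(Y_i(s))}{\ep_s^2}.
\]
The gradient $\nabla$ of a function of $B_s$ is taken in $B_s$. Thus $M_s=\E_sS=\sum_i\Phi(Y_i(s))$ has $\nabla M_s=\sum_iq_i(s)u_i$, and $\nabla q_i=q_i'u_i$. Given the path up to time $s$, the variable $S$ is an exceedance count with the same $\R$ and with $y$ replaced by $Y(s)$. Put $\nu_s=\nu(Y(s))$.

Each $q_i$ is a martingale with $q_i(0)=\phi(y_i)$, $q_i(s)\le1/\ep_s$ and $q_i'(s)^2\le Cq_i(s)/\ep_s^3$. Hence, for $s\le s'<1$,
\begin{equation}\label{A3}
\E q_i(s)^2\le\phi(y_i)/\ep_s,\qquad \E_sq_i(s')^2\le1/(\ep_s\ep_{s'}),\qquad \E q_i'(s)^2\le C/\ep_s^3 .
\end{equation}
By \eqref{eqMehler} and \eqref{A3}, $|\cov(q_i(s),q_j(s))|\le|\rho_{ij}|w(y_i)w(y_j)/\ep_s$. By the Cauchy--Schwarz inequality, $\E\,w(Y_i(s))w(Y_j(s))\le\ep_sw(y_i)w(y_j)$. Substituting these bounds in \eqref{eqNu}, and applying Lemma \ref{lemVar} conditionally, gives
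\begin{equation}\label{A4}
\|S-M_s\|^2\le\E\nu_s^2\le2\ep_s\nu^2 .
\end{equation}

We use two standard facts about Lipschitz functions $X,X'$ of $B_T$:
\begin{equation}\label{A5}
\cov(X,X')=\int_0^T\E\ip{\nabla\E_sX}{\nabla\E_sX'}\,ds,\qquad
|\nabla\E_sX|^2\le\frac{\V_s[X]}{T-s}.
\end{equation}
The first is It\^o's isometry. The second follows from $\nabla\E_sX=\cov_s(X,B_T-B_s)/(T-s)$. Integrals over $s$ will often be computed by the substitution $\ep=\ep_s$, for which $|ds|=2\ep\,d\ep$.

\subsection{Proof of Theorem \ref{thmBE}}

Both sides of \eqref{eqBE} are continuous when $\R$ is replaced by $(1-\eta)\R+\eta\mathbf I$ and $\eta\to0$. So we assume that $|\rho_{ij}|<1$ for $i\ne j$. Stein's method will produce two error terms. They are bounded in Lemmas \ref{lemQ} and \ref{lemKey}.

\begin{lemma}\label{lemQ}
Let $Q_s=\int_0^s|\nabla M_r|^2dr$. Then $\E Q_1=\sigma^2$ and $\V[Q_1]\le C\lambda^2\nu^2$.
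\end{lemma}

\begin{proof}
The first claim is It\^o's isometry. Let $U(y)$ be the variance of $S$, which is a smooth function of $y$. Then
\[
\partial_iU=\phi(y_i)(1-2\Phi(y_i))+2\sum_{j\ne i}D_{\rho_{ij}}(y_i,y_j),\qquad
D_\rho(x,y)=\phi(x)\Big[\Phi\Big(\frac{y-\rho x}{\sqrt{1-\rho^2}}\Big)-\Phi(y)\Big].
\]
We claim that, for real $x,y$ and $|\rho|<1$,
\begin{equation}\label{eqD}
|D_\rho(x,y)+\rho x\phi(x)\phi(y)|\le C\rho^2w(y).
\end{equation}
Let $f_r$ be the standard bivariate Normal density with correlation $r$. Then $D_\rho=\int_0^\rho\partial_xf_r\,dr$. For $|r|\le1/2$ we have $|\partial_r\partial_xf_r|\le C(1+|x|+|y|)^3e^{-(x^2+y^2)/3}\le Cw(y)$. This proves \eqref{eqD} for $|\rho|\le1/2$.

For $|\rho|>1/2$ it suffices to show $|D_\rho|\le C\phi(y)$. By symmetry take $y\le0$, so that $\Phi(y)\le C\phi(y)$, and put $a=(y-\rho x)/\sqrt{1-\rho^2}$. If $|x|\ge|y|$, then $\phi(x)\Phi(a)\le\phi(y)$. Otherwise $a\le0$, and $\phi(x)\Phi(a)\le\phi(x)e^{-a^2/2}\le\phi(y)$ because $x^2+a^2\ge y^2$. This proves \eqref{eqD}.

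The first term of $\partial_iU$ differs from $-2y_i\phi(y_i)^2$ by at most $Cw(y_i)$. Summing \eqref{eqD} therefore gives $|\partial_iU|\le C\beta_i(y)$. By \eqref{A1} and \eqref{A2}, $|\sum_i\partial_iU(y)u_i|\le C\lambda\nu(y)$. The martingale $\E_sQ_1$ equals $Q_s+U(Y(s))$, so by It\^o's formula its differential is $\ep_s^{-1}\ip{\sum_i\partial_iU(Y(s))u_i}{dB_s}$. By \eqref{A4},
\[
\V[Q_1]\le C\lambda^2\int_0^1\ep_s^{-2}\E\nu_s^2\,ds\le C\lambda^2\nu^2.\qedhere
\]
\end{proof}

The next estimate stays bounded as $|\rho_{ij}|\to1$.

\begin{lemma}\label{lemOmega}
For $\rho_{ij}\ne0$, including $i=j$, let $\omega_{ij}=q_i'q_j-\operatorname{sgn}(\rho_{ij})q_iq_j'$. Then
\[
\int_0^1\E|\omega_{ij}(s)|\,ds\le Cw(y_i)w(y_j).
\]
\end{lemma}

\begin{proof}
Changing the sign of $(u_j,y_j)$ if necessary, assume $\rho=\rho_{ij}>0$. Write $\ep=\ep_s$, and let $\varphi_v$ be the centered Normal density with variance $v$. The variables $X_\pm=\ep(Y_i\pm Y_j)/\sqrt2$ are independent, with means $y_\pm=(y_i\pm y_j)/\sqrt2$ and variances $s(1\pm\rho)$. Moreover,
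\[
|\omega_{ij}|=\sqrt2\,\varphi_{\ep^2}(X_+)\cdot\ep^{-2}|X_-|\varphi_{\ep^2}(X_-).
\]
We have $\E\varphi_{\ep^2}(X_+)=\varphi_{1+s\rho}(y_+)\le e^{-y_+^2/4}$. Put $v=1-s\rho\le1$. Completing the square gives $\E|X_-|\varphi_{\ep^2}(X_-)=\varphi_v(y_-)\E|\xi|$, where $\xi$ is Normal with mean $y_-\ep^2/v$ and variance $\ep^2s(1-\rho)/v$. Hence
\[
\E|\omega_{ij}|\le Ce^{-(y_+^2+y_-^2)/4}\Big(|y_-|v^{-3/2}e^{-y_-^2/(4v)}+\frac{\sqrt{1-\rho}}{\ep v}\Big).
\]
The first term in parentheses is bounded if $\rho\le1/2$. If $\rho>1/2$, substitute $v$ for $s$ and use $\int_0^\infty|y_-|v^{-3/2}e^{-y_-^2/(4v)}dv\le2\sqrt\pi$. Since $2v\ge\ep^2+1-\rho$, the second term has integral at most $4\int_0^\infty\sqrt{1-\rho}\,(\ep^2+1-\rho)^{-1}d\ep\le2\pi$. Finally, $y_+^2+y_-^2=y_i^2+y_j^2$.
\end{proof}

\begin{lemma}\label{lemKey}
Let $0<T<1$, and let $H$ be continuously differentiable with $|H'|\le1$. Then
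\[
|\cov(\nabla M_T,H(M_T))|\le C\lambda\bar\nu,\qquad\text{where }\bar\nu=\nu+\lambda\ep_T^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and put $A_i=\ip e{u_i}$, so that $\sum_iA_i^2\le\lambda$. Let $G_s=\sum_iA_iq_i(s)$ and $h_s=\E_sH(M_T)$. By \eqref{A5}, we have to bound
\begin{equation}\label{eqInt}
\cov(G_T,H(M_T))=\int_0^T\E\ip{\nabla G_s}{\nabla h_s}\,ds.
\end{equation}
By \eqref{A1} and \eqref{A3}, $\|\nabla G_s\|\le C\lambda\ep_s^{-3/2}$. By \eqref{A4} and \eqref{A5}, $\|\nabla h_s\|\le C\nu\{\ep_s/(T-s)\}^{1/2}$. So the times with $s\le1/2$ or $\ep_s\le2\ep_T$ contribute at most $C\lambda\nu$ to \eqref{eqInt}. From now on, $s>1/2$ and $\ep=\ep_s>2\ep_T$.

\textbf{Step 1: $\nabla h_s$ is nearly parallel to $\nabla M_s$.} Define $s'\in(s,T)$ by $\ep_{s'}=\ep'=\sqrt{\ep\,\ep_T}$. Then $s'-s\ge\ep^2/2$. The function $c=\E_sH'(M_{s'})$ of $B_s$ satisfies $|c|\le1$ and, as in \eqref{A5}, $|\nabla c|\le\sqrt2/\ep$. We have
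\[
\nabla h_s-c\nabla M_s=\cov_s(H'(M_{s'}),\nabla M_{s'})+\nabla\E_s[h_{s'}-H(M_{s'})].
\]
For each unit vector $e'$, \eqref{A1} and \eqref{A3} give $\V_s[\ip{e'}{\nabla M_{s'}}]\le\lambda^2/(\ep\ep')$. So the first term on the right has length at most $\lambda/\sqrt{\ep\ep'}\le\bar\nu\sqrt{\ep'}/\ep$. By \eqref{A4} and \eqref{A5}, the second has $L^2$ norm at most $2\nu\sqrt{\ep'}/\ep$. Replacing $\nabla h_s$ by $c\nabla M_s$ in \eqref{eqInt} thus costs at most
\[
C\lambda\bar\nu\int_{2\ep_T}^1\ep_T^{1/4}\ep^{-5/4}d\ep\le C\lambda\bar\nu .
\]

\textbf{Step 2: $\ip{\nabla G_s}{\nabla M_s}$ is nearly a divergence.} Since
\[
\dv(q_iq_ju_i)=q_i'q_j+\rho_{ij}q_iq_j'=(1+|\rho_{ij}|)q_i'q_j-|\rho_{ij}|\omega_{ij},
\]
we obtain
\begin{equation}\label{eqDiv}
\ip{\nabla G_s}{\nabla M_s}=\sum_{i,j}A_i\rho_{ij}q_i'q_j=\dv F+\sum_{i,j}A_i\frac{\rho_{ij}|\rho_{ij}|}{1+|\rho_{ij}|}\omega_{ij},
\end{equation}
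where $F=\sum_iA_iq_ib_iu_i$ and $b_i=\sum_j\rho_{ij}q_j/(1+|\rho_{ij}|)$. By Lemma \ref{lemOmega} and \eqref{A2}, the last sum in \eqref{eqDiv} contributes at most $C\sum_i|A_i|\beta_i(y)\le C\lambda\nu$.

\textbf{Step 3: the divergence term.} Gaussian integration by parts gives
\[
\E[c\dv F]=s^{-1}\E[c\ip F{B_s}]-\E\ip F{\nabla c}.
\]
Because $|\rho/(1+|\rho|)-\rho|\le\rho^2$ and $\phi\le w$, we have $|b_i|\le\beta_i(Y(s))/\ep$ and $|\E b_i|\le\beta_i(y)$. So \eqref{A1}--\eqref{A4} give
\[
\sum_i\|b_i\|^2\le4\lambda\nu^2/\ep,\qquad|\E b_i|\le\nu+\lambda,\qquad\V[b_i]\le\lambda^2/\ep .
\]
Completing the square gives $\E[q_i\ip{u_i}{B_s}^2]\le\phi(y_i)(1+y_i^2)$, whence $\|q_i\ip{u_i}{B_s}\|\le C\ep^{-1/2}$. It follows that
\[
\E|\ip F{B_s}|\le C\ep^{-1/2}\sum_i|A_i|\,\|b_i\|\le C\lambda\nu/\ep .
\]
Next, $\|q_ib_i\|\le|\E b_i|\,\|q_i\|+\ep^{-1}\V[b_i]^{1/2}$. With \eqref{A1} this gives $\|F\|\le C\lambda(\nu\ep^{-1/2}+\lambda\ep^{-3/2})$. The contribution of $\E[c\dv F]$ to \eqref{eqInt} is therefore at most
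\[
C\lambda\int_{2\ep_T}^1\big(\nu+\nu\ep^{-1/2}+\lambda\ep^{-3/2}\big)\,d\ep\le C\lambda\bar\nu.\qedhere
\]
\end{proof}

We now prove \eqref{eqBE}. If $\lambda\ge\nu$, it follows from the trivial bound $2\sigma$. Otherwise define $T$ by $\ep_T=\lambda^2/\nu^2$, and put $X=M_T-\E S$. By \eqref{A4},
\begin{equation}\label{eqStop}
\|S-M_T\|^2=\E[Q_1-Q_T]\le2\lambda^2 .
\end{equation}
Let $h$ be smooth and $1$-Lipschitz. By \cite[Lemma 2.4]{CGS} and rescaling, Stein's equation
\[
\sigma^2f'(x)-xf(x)=\sigma^2\{h(x)-\E h(\sigma N)\}
\]
has a solution with $|f'|\le\sigma$ and $|f''|\le2$. By \eqref{A5}, $\E Xf(X)=\int_0^T\E[\ip{\nabla M_s}{\nabla M_T}f'(X)]\,ds$. Since $\E_s\nabla M_T=\nabla M_s$,
\[
\sigma^2\{\E h(X)-\E h(\sigma N)\}=\E[(\sigma^2-Q_T)f'(X)]-\int_0^T\E\ip{\nabla M_s}{\cov_s(\nabla M_T,f'(X))}\,ds .
\]
By Lemma \ref{lemQ} and \eqref{eqStop}, the first term is at most $C\sigma\lambda\nu$ in absolute value.

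For the second, apply Lemma \ref{lemKey} conditionally, to the Brownian motion $r\mapsto(B_{s+r\ep_s^2}-B_s)/\ep_s$. This replaces $\nu$ by $\nu_s$, $\ep_T$ by $\ep_T/\ep_s$, and $\nabla M_T$ by $\ep_s\nabla M_T$. Hence
\[
|\cov_s(\nabla M_T,f'(X))|\le C\lambda\ep_s^{-1}(\nu_s+\nu\sqrt{\ep_s}).
\]
By \eqref{A4}, the right side has second moment at most $C\lambda^2\nu^2/\ep_s$, which is integrable in $s$. As $\int_0^T\|\nabla M_s\|^2ds\le\sigma^2$, the second term is also at most $C\sigma\lambda\nu$. Thus $\dW(X,\sigma N)\le C\lambda\nu/\sigma$. Together with \eqref{eqStop} and $\sigma\le\nu$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thmFactor}}

Put $\delta=\sqrt{\lambda_1\lambda_{k+1}}$. The claim is trivial if $\delta=0$ or $\delta\ge\nu$. Otherwise let $\ep=(\delta/\nu)^{2/5}$, $r=\sqrt{1-\ep^2}$ and
\[
\tilde S=\sum_i\Phi\big((y_i+r\ip{u_i}W)/\ep\big).
\]
Passing from $S$ to $\tilde S$ multiplies the Hermite component of order $q$ by $r^q$, and $\tilde S$ has the law of $M_{r^2}$. Since $(1-r^q)^2\le1-r^{2q}$, \eqref{A4} gives $\|S-\tilde S\|^2\le\sigma^2-\V[M_{r^2}]\le2\ep\nu^2$.

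Let $P$ be the projection onto the coordinates after the $k$th, and put $W'=(W_1,\dots,W_k)$. The Hessian of $\tilde S$ is $\sum_ih_iu_iu_i^\top$ with $|h_i|\le\ep^{-2}$. For unit vectors $x,x'$ we have $\sum_i\ip{u_i}{Px}^2\le\lambda_{k+1}$ and $\sum_i\ip{u_i}{x'}^2\le\lambda_1$. By the Cauchy--Schwarz inequality, $P\nabla\tilde S$ is therefore $\delta\ep^{-2}$-Lipschitz in $W$.

Realize $PW$ as $B_1$, for a Brownian motion $B$ independent of $W'$. Then
\[
\tilde S-\E[\tilde S\mid W']=\int_0^1\ip{a_s}{dB_s},\qquad a_s=\E[P\nabla\tilde S\mid W',B_s].
\]
By L\'evy's characterization, this integral equals $\int_0^1|a_s|\,d\tilde B_s$ for a real Brownian motion $\tilde B$ in the filtration generated by $W'$ and $B$. In particular, $\tilde B$ is independent of $W'$. The function $|a_s|$ is $\delta\ep^{-2}$-Lipschitz in $(W',B_s)$, so the Gaussian Poincar\'e inequality gives $\V[|a_s|]\le\delta^2\ep^{-4}$.

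Write $\int_0^1\E|a_s|\,d\tilde B_s=\tau'N$, with $\tau'\ge0$ and $N$ standard Normal and independent of $W'$. By It\^o's isometry,
\[
\|S-S_k-\tau'N\|\le\sqrt{2\ep}\,\nu+\delta\ep^{-2}\le C\nu^{4/5}\delta^{1/5}.
\]
Since $\|S-S_k\|=\tau$, the same bound holds for $|\tau-\tau'|$. This proves \eqref{eqFactor}. \qed

\subsection{Proof of Theorem \ref{thmLimits}}

The Hermite component of order two of $\Psi_b$ is $\kappa\mathcal Q(bb^\top)$. By \eqref{eqGamma}, the remainder $\Psi_b^*=\Psi_b-\kappa\mathcal Q(bb^\top)$ satisfies
\begin{equation}\label{eqRem}
\|\Psi_b^*\|\le|b|^4 .
\end{equation}
Let $P_k$ be the projection onto the first $k$ coordinates. Then $\E[\Psi^*_b\mid W_1,\dots,W_k]=\Psi^*_{P_kb}$.

\textbf{Step 1: compactness.} Regard the vectors $u_i$ associated with $\R_0$ as points of $\mathbb B$. Let $\sigma^2=\V[V_m(t)]$, and let $\Pi_m$ put mass $1/\sigma$ on each $u_i$. Then
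\[
\bar V_m(t)=\int\Psi_b\,\Pi_m(db),\qquad\int bb^\top\Pi_m(db)=\operatorname{diag}(\ell_{a,m}),\qquad\ell_{a,m}=\lambda_a(\R_0)/\sigma .
\]
Lemma \ref{lemVar} gives $\sum_a\ell_{a,m}^2\le C_t$. In the weak topology, $\mathbb B$ is compact and metrizable, with the same Borel sets as in the norm topology. Each compact subset of $\mathbb B\setminus\{0\}$ is covered by finitely many sets $\{|b_a|>\eta\}$, and $\Pi_m(|b_a|>\eta)\le C_t/\eta^2$. So along a subsequence, $\Pi_m$ converges vaguely on $\mathbb B\setminus\{0\}$ to a Radon measure $\Pi$, and $\ell_{a,m}\to\ell_a$ for every $a$.

The operator $L=\operatorname{diag}(\ell_a)$ is Hilbert--Schmidt. For finitely supported $x$, vague convergence gives $\int\ip bx^2\Pi(db)\le\ip x{Lx}$, and Fatou's lemma extends this to all $x\in\ell^2$. Thus $L_\Pi=\int bb^\top\Pi(db)$ satisfies $0\preceq L_\Pi\preceq L$. It follows that $\iint\ip b{b'}^2\Pi(db)\Pi(db')=\operatorname{tr}L_\Pi^2<\infty$, and that $K=\kappa(L-L_\Pi)$ is positive semidefinite and Hilbert--Schmidt. Put
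\begin{equation}\label{eqF}
F=\mathcal Q(K)+\int\Psi_b\,\Pi(db)=\kappa\mathcal Q(L)+\int\Psi_b^*\,\Pi(db),\qquad\text{so that}\quad\V[F]\ge2\kappa^2\ell_1^2 .
\end{equation}
By Lemma \ref{lemVar}, $\ell_1>0$ whenever $\lambda_1(\R_0)/\|\R_0\|_2$ stays bounded away from zero.

\textbf{Step 2: convergence.} We have
\[
F_{k,m}:=\E[\bar V_m(t)\mid W_1,\dots,W_k]=\kappa\sum_{a\le k}\ell_{a,m}(W_a^2-1)+\int\Psi^*_{P_kb}\,\Pi_m(db).
\]
By \eqref{eqRem}, the integral of $\|\Psi^*_{P_kb}\|$ over $\{|P_kb|\le2\eta\}$ is at most $C_tk\eta^2$, under every $\Pi_m$ and under $\Pi$. Multiply the integrand by a continuous cutoff that vanishes for $|P_kb|\le\eta$ and equals one for $|P_kb|\ge2\eta$. The product is a compactly supported continuous map from $\mathbb B\setminus\{0\}$, with its weak topology, into $L^2$. Its integrals therefore converge in $L^2$. Letting $\eta\to0$ shows that $F_{k,m}\to F_k:=\E[F\mid W_1,\dots,W_k]$ in $L^2$.

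By Theorem \ref{thmFactor},
\[
\dW\big(\bar V_m(t),\ F_{k,m}+(1-\V[F_{k,m}])^{1/2}N\big)\le C_tk^{-1/20}.
\]
Let $m\to\infty$ along the subsequence, and then let $k\to\infty$. Since $F_k\to F$ in $L^2$, we find that $\V[F]\le1$ and that $\bar V_m(t)$ converges in distribution to $F+(1-\V[F])^{1/2}N$.

\textbf{Step 3: the converse.} By \eqref{eqRem}, $\eta^{-2}\Psi_{\eta b}\to\kappa\mathcal Q(bb^\top)$ in $L^2$ as $\eta\to0$. So every variable \eqref{eqLK} with variance one is an $L^2$ limit of finite sums $\tau N+\sum_l\pi_l\Psi_{b_l}$ with variance one and $\tau,\pi_l>0$. By a diagonal argument, it suffices to realize such a sum.

Put $n=\sqrt{mt(1-t)}/\tau$. For each $l$, take $\lfloor n\pi_l\rfloor$ null statistics $\ip{b_l}W+\sqrt{1-|b_l|^2}\,\xi_{l,j}$, with independent standard Normal $\xi_{l,j}$. Let the remaining $m-O(\sqrt m)$ statistics be null, mutually independent, and independent of all the others. After centering and division by $n$, the number of rejections in group $l$ tends to $\pi_l\Psi_{b_l}$ in $L^2$. The number among the remaining statistics tends in distribution to $\tau N$, and its variance tends to $\tau^2$. Hence $\bar V_m(t)$ has the required limit. \qed

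\subsection{Proof of Proposition \ref{propTail}}

Here $u_i$, $\lambda_a$ and $\boldsymbol\gamma_a$ refer to $\R_0$, and only positive eigenvalues are kept. Put $d_i=\sum_j\rho_{ij}^2=\sum_a\lambda_au_{ia}^2$, so that $\sum_id_i=\|\R_0\|_2^2$.

\textbf{Step 1: revealing the factors gradually.} Let $c(x)=\min\{1,1/x\}$. With independent real Brownian motions $B^a$, define for $r>0$
\[
X_i(r)=\sum_au_{ia}B^a_{1-c(r\lambda_a)},\qquad v_i(r)=\sum_au_{ia}^2\,c(r\lambda_a).
\]
The limits $Z_i=X_i(\infty)$ are distributed as the null statistics, and $v_i(r)$ is the conditional variance of $Z_i$ at time $r$. Since $c(x)\ge1/(1+x)$, Jensen's inequality and a direct integration give
\begin{equation}\label{T1}
v_i(r)\ge\frac1{1+rd_i},\qquad\int_0^\infty r^{-2}\sum_i(1-v_i(r))\,dr=\frac12\|\R_0\|_2^2 .
\end{equation}
The quadratic variation of $\sum_ix_i\,dX_i$ grows at the rate
\begin{equation}\label{T2}
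\sum_a\ip x{\boldsymbol\gamma_a}^2\lambda_a^2\,|c'(r\lambda_a)|\le r^{-2}|x|^2 .
\end{equation}

Consider the martingales
\[
\psi_i=\sum_\pm\Phi\Big(\frac{\pm X_i-z}{\sqrt{v_i}}\Big)-t,\qquad
\chi_i=\frac1{\sqrt{v_i}}\sum_\pm\phi\Big(\frac{\pm X_i-z}{\sqrt{v_i}}\Big),
\]
and let primes on them denote derivatives in $X_i$. Direct differentiation gives
\begin{equation}\label{T3}
\chi_i\le v_i^{-1/2},\qquad\psi_i'^2+2v_i\chi_i'^2\le C\chi_iv_i^{-1/2}.
\end{equation}
As a function of $X_i$, $\psi_i$ has minimum $2\Phi(-z/\sqrt{v_i})-2\Phi(-z)\ge-C_1(1-v_i)$, where $C_1$ is absolute. So $\psi_i^+=\psi_i+C_1(1-v_i)$ is nonnegative. Every nonnegative smooth $f$ on $\mathbb R$ satisfies $f'^2\le2f\sup|f''|$. Therefore
\begin{equation}\label{T4}
\psi_i'^2\le C\psi_i^+\qquad\text{when }v_i\ge1/2 .
\end{equation}

\textbf{Step 2: a supermartingale.} Let $A$ be a large absolute constant. Put $J=\{i:A\theta d_i\le1\}$ and $g_i(r)=\min\{d_i,\sqrt{d_i/r}\}$. By \eqref{T1}, $g_i^2\le2d_i^2v_i$. For $r\ge A\theta$, define
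\[
\Xi_r=\sum_{i\in J}\Big[-\theta\Big(1-\frac{A\theta}r\Big)\psi_i+A\theta^2g_i\chi_i\Big].
\]
By \eqref{T3}, $\Xi_{A\theta}\le2A\theta^2\|\R_0\|_2^2$. By \eqref{T2}, the drift of $\Xi$ plus half the rate of its quadratic variation is at most $\theta^2r^{-2}\sum_{i\in J}E_i$, where
\[
E_i=AC_1(1-v_i)-A\psi_i^++Ar^2\frac{dg_i}{dr}\chi_i+\psi_i'^2+2(A\theta d_i)^2v_i\chi_i'^2 .
\]

If $rd_i<1$, then $v_i\ge1/2$ and $g_i$ is constant. For large $A$, \eqref{T3} and \eqref{T4} give $E_i\le AC_1(1-v_i)+C(A\theta d_i)^2$. If $rd_i>1$, then $r^2\,dg_i/dr=-\sqrt{rd_i}/2$, while the last two terms of $E_i$ are at most $C\sqrt{rd_i}\,\chi_i$ by \eqref{T1} and \eqref{T3}. So the same bound on $E_i$ holds for large $A$.

This bound is nonrandom. By \eqref{T1} and the definition of $J$,
\[
\theta^2\int_{A\theta}^\infty r^{-2}\sum_{i\in J}\big[AC_1(1-v_i)+C(A\theta d_i)^2\big]dr\le C\theta^2\|\R_0\|_2^2 .
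\]
After the corresponding integral up to time $r$ is subtracted from $\Xi_r$, its exponential is a nonnegative local supermartingale. Hence $\log\E e^{\Xi_r}\le C\theta^2\|\R_0\|_2^2$ for all $r\ge A\theta$.

As $r\to\infty$, $\psi_i\to1\{|Z_i|>z\}-t$ almost surely, and $g_i\chi_i\ge0$. Fatou's lemma gives
\[
\log\E\exp\Big\{-\theta\sum_{i\in J}\big(1\{|Z_i|>z\}-t\big)\Big\}\le C\theta^2\|\R_0\|_2^2 .
\]
Each $i\notin J$ adds at most $\theta\le A\theta^2d_i$ to the exponent. Summing over these indices completes the proof. \qed

\end{document}
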